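# Dependent and endogenous microstructure noise in the hidden Markov case: An efficiency bound, and pre-averaging with control variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate integrated volatility under additive stationary noise that has moments of all orders and is driven by a geometrically mixing hidden Markov chain. The noise may be serially dependent and non-Gaussian. The same chain may also move the efficient price, which retains a non-degenerate Brownian part. We construct an estimator that uses no knowledge of this mechanism and has asymptotic variance $8\int_0^1 c_t\sqrt{\gamma_* v_t}\,dt$ at rate $n^{1/4}$, for stochastic volatility of semimartingale type. Here $c_t$ is the spot variance, while $\gamma_*$ and $v_t$ are the parts of the long-run noise variance and of $c_t$ that functions of the tick returns cannot explain. If the noise has an independent Gaussian component, however small, the drift vanishes and the coefficients are deterministic and Lipschitz, we prove local asymptotic normality along a least favorable path. The variance is then optimal even when the law of the noise is known. It can be strictly below the quasi-lower bound of Jacod and Mykland even for Gaussian white noise, when that noise is endogenous.

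*Keywords:* Adaptive estimation; Control variates; Efficiency; Endogenous noise; Hidden Markov model; Local asymptotic normality; Pre-averaging; Price impact

## 1. Introduction

We ask how accurately the integrated volatility $C=\int_0^1c_t\,dt$ of a price $X$ can be estimated from the observations
$$Z_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Suppose that $\varepsilon$ is a Gaussian white noise with variance $\gamma$, independent of $X$, and that $c$ is deterministic and sufficiently regular. Then the best rate is $n^{1/4}$, and by [9,20] the smallest asymptotic variance is
$$V^{quasi}=8\sqrt\gamma\int_0^1c_t^{3/2}\,dt. \tag{1.2}$$

For stochastic volatility, Jacod and Mykland [12] come within 7% of (1.2) by adaptive pre-averaging, and Altmeyer and Bibinger [2] attain it; see also [6]. In [12] the quantity (1.2) is called a quasi-lower bound. That paper ends by asking when it is a true bound, and whether it can be beaten by learning the law of the noise.

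These questions matter most for the noise found in transaction data, which is serially dependent and correlated with the efficient returns [10]. Both features are predicted by structural models, in which a trade causes a transitory error as well as a permanent price change [8,17]. Consistent estimators under one or both features were given in [1,14], and estimators with rate $n^{1/4}$ in [7,11,24]. They rely on linear filters of the price, and their benchmark is (1.2) with $\gamma$ the long-run variance of the noise. We know of no efficiency bound for non-Gaussian models of this kind.

We determine such a bound for additive stationary noise driven by a geometrically mixing hidden Markov chain, with all moments finite. It is
$$V=8\int_0^1c_t\sqrt{\gamma_*\,v_t}\;dt. \tag{1.3}$$
The number $\gamma_*\le\gamma$ is the long-run variance left in the noise after regression on all functions of finitely many noise increments. The process $v_t\le c_t$ is the variance left in the efficient returns after the same regression. There are two main results.

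- A single estimator has asymptotic variance $V$ for every noise in this class (Theorem 4.1). The volatility may be a stochastic process of semimartingale type, with leverage. The price must have a non-degenerate Brownian part, but the noise needs no density.
- No estimator improves on $V$ in the local asymptotic minimax sense, even if the noise mechanism is known (Theorem 5.1). Here we require deterministic Lipschitz coefficients, no drift, and an independent Gaussian component of any positive size in the noise.

Thus (1.2) can fail for two separate reasons: the tick returns may reveal part of the noise, and they may reveal part of the price innovations. The second effect can occur when the noise is i.i.d. normal, and centered with constant variance conditionally on the price (Example 6.2).

Section 2 gives the setting, and Section 3 defines the bound and relates it to earlier work. The estimator is constructed in Section 4, and its optimality is the subject of Section 5. Section 6 has two examples. The proofs are in the Appendix.

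## 2. Assumptions, and background on long-run variances

### 2.1. Setting

A filtered space $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F_t),\mathbb P^{(0)})$ carries a Brownian motion $W$ and adapted càdlàg processes $b,\sigma,\lambda$. At stage $n$ the efficient price is
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\frac1{\sqrt n}\sum_{1\le i\le nt}\lambda_{(i-1)/n}\,\psi_i . \tag{2.1}$$
The last term is the permanent impact of trades. We put $c_t=\sigma_t^2+\lambda_t^2$. Under the assumptions below, the quadratic variation of $X$ over $[0,1]$ is $C+O_P(n^{-1/2})$. The usual continuous model with exogenous noise is the case $\lambda\equiv0$.

**Assumption (H).** There are stopping times $T_j\uparrow\infty$ such that, on $[0,T_j)$, the triple $(b,\sigma,\lambda)$ coincides with an adapted càdlàg triple satisfying, for a constant $K=K_j$ and for $H=b,\sigma,\lambda$,
$$|H|\le K,\qquad \sigma\ge 1/K,\qquad \big|\mathbb E(H_{t+s}-H_t\mid\mathcal F_t)\big|+\mathbb E\big((H_{t+s}-H_t)^2\mid\mathcal F_t\big)\le Ks. \tag{2.2}$$

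This holds for continuous Itô semimartingales with locally bounded coefficients and $\sigma>0$. It also permits jumps in the coefficients.

**Assumption (M).** $(S_i)_{i\in\mathbb Z}$ is a stationary Markov chain on a Polish space, whose $\beta$-mixing coefficients $\delta(m)$ decay geometrically. The variables $\eta_i$ are i.i.d. standard normal, and $S$, $\eta$, $\mathcal F^{(0)}$ are independent. For some $\tau\ge0$ and measurable functions $Y,\psi$,
$$\varepsilon_i=Y(S_i)+\tau\eta_i,\qquad\psi_i=\psi(S_i).$$
These variables have moments of all orders, and $\mathbb E\varepsilon_i=0$, $\mathbb E(\psi_i\mid S_{i-1})=0$, $\mathbb E\psi_i^2=1$.

Only the $Z_i$ of (1.1) are observed. The state space, the transition kernel, $Y$, $\psi$ and $\tau$ are unknown.

**Example 2.1.** Let the trade directions $d_i=\pm1$ form a symmetric Markov chain with autocorrelation $a\in(-1,1)$, and let $s$ be the half spread. Then
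$$\varepsilon_i=s\,d_i+\tau\eta_i,\qquad \psi_i=(d_i-a\,d_{i-1})/\sqrt{1-a^2}$$
is the model of [17], with $S_i=(d_{i-1},d_i)$. Larger state spaces accommodate random spreads, volumes, and delayed adjustment to past values of $\psi$. □

### 2.2. The space of long-run fluctuations

A *local variable* is a function $f\in L^4$ of finitely many $(S_i,\eta_i)$. We write $f^{(i)}$ for its translate by $i$ steps, and set
$$\langle f,g\rangle=\sum_{i\in\mathbb Z}\operatorname{Cov}(f,g^{(i)}),\qquad\|f\|^2=\langle f,f\rangle .$$
So $\|f\|^2$ is the long-run variance of $f$, whereas $\|f\|_p$ will denote the $L^p$ norm. If $f$ depends on $q$ consecutive times, the covariance inequality for mixing sequences gives
$$\|f\|^2\le Kq\,\|f\|_4^2. \tag{2.3}$$

Dividing out the null space and completing yields a Hilbert space $\mathcal H$, a construction familiar from statistical mechanics [21]. In $\mathcal H$ the constants vanish and $f^{(i)}=f$, so we may write $\varepsilon,\psi,\eta$ without a time index. The elements $\psi,\eta$ are orthonormal, and we put $\gamma=\|\varepsilon\|^2$.

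Let $\mathcal H_1$ be the closure of the local variables that are functions of finitely many $\varepsilon_i$. Let $\mathcal H_0\subset\mathcal H_1$ be the closure of those that are functions of finitely many *increments* $\varepsilon_i-\varepsilon_{i-1}$. The orthogonal projections are denoted by $\Pi_1$ and $\Pi_0$. Linear functions of the increments vanish in $\mathcal H$, so $\mathcal H_0$ is invisible to linear methods.

## 3. The bound

### 3.1. Definition and first properties

The quantities in (1.3) are
$$\gamma_*=\|\varepsilon-\Pi_0\varepsilon\|^2,\qquad\rho=\|\psi-\Pi_0\psi\|^2\in[0,1],\qquad v_t=\sigma_t^2+\rho\,\lambda_t^2 . \tag{3.1}$$

**Proposition 3.1.** *Assume (H) and (M).*

(a) *We have $V\le V^{quasi}$. If $\gamma>0$, equality holds if and only if $\Pi_0\varepsilon=0$ and $\|\Pi_0\psi\|^2\int_0^1\lambda_t^2dt=0$. Equality holds when the sequence $(\varepsilon_i,\psi_i)$ is jointly Gaussian.*

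(b) *If $\tau>0$, then $\gamma_*\ge\tau^2$ and $1/\gamma_*=\lim_qI_q/q$, where $I_q$ is the Fisher information of $(\varepsilon_1,\dots,\varepsilon_q)$ for a common location parameter.*

(c) *As functions of $\tau$, both $\gamma_*$ and $\rho$ are smallest at $\tau=0$ and are continuous there.*

### 3.2. Relation to earlier work

The identity in (b) is a version, for dependent data, of the classical link between Pitman's estimator and Fisher information [19]. Pitman's estimator is the sample mean minus its regression on the differences, and this suggests using tick returns as control variates. Nonlinear local statistics have been used for volatility through M-estimation [18] and, for one-sided noise, through local minima [4]. In [15], noise is removed by regression on *observed* trading variables.

The gain from $v_t<c_t$ is related to the finding of [3] that a correlated second asset lowers the bound for the first. Here that role is played by partial sums of functions of the returns of the same asset.

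Local asymptotic normality (LAN) is known for stationary finite-state hidden Markov models [5], and for a partially observed fractional volatility model with non-Gaussian noise [25]. Those results do not cover (2.1), whose hidden state is not stationary and is forgotten only after about $\sqrt n$ steps.

## 4. Adaptive estimation

Write $\Delta_iZ=Z_i-Z_{i-1}$. Let $\phi_1,\phi_2,\dots$ list the functions $x\mapsto\cos(a\cdot x)$ and $x\mapsto\sin(a\cdot x)$, where $a$ ranges over the rational vectors of all dimensions. Repetitions are allowed, and the list is arranged so that the vector of $\phi_l$ has dimension and norm at most $l$. Set
$$\ell=[\log n],\quad m=\ell^2,\quad k=[\ell\sqrt n],\quad k'=k+2m,\quad A=k/\sqrt n,\quad R=[n/k'],\quad L=[n^{1/8}].$$

Let $\Phi_i\in\mathbb R^\ell$ have components $\phi_l(\Delta_iZ,\Delta_{i-1}Z,\dots)$, $l\le\ell$, and let $O_i=(Z_i,\Phi_i)$. The first coordinate of $O_i$ is indexed by $0$, and the group of the others by $\phi$. For $0\le r<R$, block $r$ consists of
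$$O_{r,i}=(Z_{r,i},\Phi_{r,i})=O_{rk'+2m+i},\qquad0\le i\le k .$$
Let $\overline\Phi$ be the mean of all $\Phi_{r,i}$.

As in [20,2], we use the weight functions $g_j(x)=\sqrt2\sin(\pi jx)$. For $1\le j\le m$ put $\omega_j=\pi j/A$ and
$$\overline O_{r,j}=\sqrt{\frac nk}\sum_{i=1}^kg_j\Big(\frac ik\Big)(O_{r,i}-O_{r,i-1}),\qquad \overline U_{r,j}=\frac1{\sqrt k}\sum_{i=1}^kg_j\Big(\frac ik\Big)(\Phi_{r,i}-\overline\Phi). \tag{4.1}$$
The coordinate $\overline O^{\,0}_{r,j}$ is an ordinary pre-averaged return. Long-run covariances are estimated by the differencing method of [16]:
$$\widehat\Gamma_r=\frac1{k-5m+1}\sum_{i=2m}^{k-3m}\sum_{|h|\le m}(O_{r,i}-O_{r,i-2m})(O_{r,i+h}-O_{r,i+h+2m})^{\top},\qquad\widehat\Gamma=\frac1R\sum_{r}\widehat\Gamma_r . \tag{4.2}$$
Following [12], each block is tuned on earlier data only.

**(1) First step: local tuning.** For $r\ge L$, let $\widetilde\Gamma_r$ be the nonnegative symmetric matrix closest to $\widehat\Gamma_{r-1}$ in Frobenius norm. Put
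$$\widetilde c_r=\frac1L\sum_{r'=r-L}^{r-1}(\overline O^{\,0}_{r',2})^2-\omega_2^2\,\widetilde\Gamma_r^{00},\qquad\widetilde\kappa_r=\frac1L\sum_{r'=r-L}^{r-1}\overline O^{\,0}_{r',2}\,\overline U_{r',2}.$$
These do not involve $\overline\Phi$, because $\sum_ig_2(i/k)=0$. We form two ridge regressions, and their residual variances:
$$\begin{aligned}\alpha_r&=(\widetilde\Gamma_r^{\phi\phi}+\ell^{-1}I)^{-1}\widetilde\Gamma_r^{\phi0},& a_r&=(1,-\alpha_r),\qquad\widetilde\gamma_r=a_r^\top\widetilde\Gamma_ra_r,\\ \beta_r&=(\widetilde\Gamma_r^{\phi\phi}+\ell^{-1}I)^{-1}\widetilde\kappa_r,&\widetilde v_r&=\widetilde c_r-2\beta_r\cdot\widetilde\kappa_r+\beta_r^\top\widetilde\Gamma_r^{\phi\phi}\beta_r .\end{aligned} \tag{4.3}$$
Define the bandwidth $\theta_r>0$ by taking $\theta_r^2$ to be the point of $[1/\ell,\ell]$ closest to $\widetilde\gamma_r/(\widetilde v_r\vee\ell^{-1})$. Take weights
$$w_{r,j}\propto(1+\theta_r^2\omega_j^2)^{-2},\qquad w'_{r,j}\propto(1+\theta_r^2\omega_j^2)^{-1},$$
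each family summing to one over $j\le m$.

**(2) Second step: global estimation.** Put $y_{r,j}=\beta_r\cdot\overline U_{r,j}$ and $z_{r,j}=a_r\cdot\overline O_{r,j}-y_{r,j}$. The first is the explained part of a pre-averaged return. The second is what remains after the explained noise is also removed. Our estimators are
$$\widehat c_r=\sum_{j=1}^mw_{r,j}\big(z_{r,j}^2-\omega_j^2\,a_r^\top\widehat\Gamma a_r\big)+2\sum_{j=1}^mw'_{r,j}\,z_{r,j}\,y_{r,j}+\beta_r^\top\widehat\Gamma^{\phi\phi}\beta_r, \tag{4.4}$$
$$\widehat C_n=\frac{k'}n\sum_{r=L}^{R-1}\widehat c_r,\qquad\widehat V_n=\frac{8k'}n\sum_{r=L}^{R-1}\theta_r\,\widetilde v_r\,\widetilde c_r .$$

**Theorem 4.1.** *Assume (H) and (M). Then $n^{1/4}(\widehat C_n-C)$ converges $\mathcal F^{(0)}$-stably in law to $\sqrt V\,\mathcal N$, where $V$ is given by (1.3) and (3.1), and $\mathcal N$ is standard normal and independent of $\mathcal F^{(0)}$. Moreover, $\widehat V_n\to V$ in probability.*

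*In particular, if $\gamma_*>0$ then $n^{1/4}(\widehat C_n-C)/\widehat V_n^{1/2}$ is asymptotically standard normal. If $\gamma_*=0$ then $\widehat C_n-C=o_P(n^{-1/4})$.*

**Remark 4.2.** The tuning constants were chosen for the proof, and no finite-sample claim is made. One may instead use a fixed finite list of bounded functions with two bounded derivatives. The same proof then gives the theorem with $\mathcal H_0$ replaced by their span. The empty list gives (1.2), and adding functions never increases the asymptotic variance. □

## 5. Optimality properties of the estimator

Assume now that $\tau>0$, that $X_0=0$ and $b=0$, and that $\sigma>0$ and $\lambda$ are deterministic Lipschitz functions on $[0,1]$. Put $h_t=4\sqrt{\gamma_*v_t}$. For $u\in\mathbb R$, let $\mathbb P_{n,u}$ be the law of $(Z_1,\dots,Z_n)$ when $(\sigma_t,\lambda_t)$ is replaced by
$$(1+un^{-1/4}h_t)\,(\sigma_t,\lambda_t). \tag{5.1}$$
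Everything except $u$ is known, including the law of $(\varepsilon_i,\psi_i)_i$. The integrated volatility is
$$C_{n,u}=C+un^{-1/4}V+O(n^{-1/2}).$$

**Theorem 5.1.** *Assume (M) with $\tau>0$, and coefficients as just described. For each $u$, under $\mathbb P_{n,0}$,*
$$\log\frac{d\mathbb P_{n,u}}{d\mathbb P_{n,0}}=u\,n^{1/4}(\widehat C_n-C)-\frac{u^2}2V+o_P(1). \tag{5.2}$$
*Consequently, the following holds for any sequence of estimators $T_n$.*

(a) *If $n^{1/4}(T_n-C_{n,u})$ has the same limit law under $\mathbb P_{n,u}$ for all $u$, that law is the convolution of $N(0,V)$ with a probability measure.*

(b) *If $F\ge0$ is bounded, continuous, even and nondecreasing on $[0,\infty)$, then*
$$\lim_{M\to\infty}\liminf_n\sup_{|u|\le M}\mathbb E_{n,u}F\big(n^{1/4}(T_n-C_{n,u})\big)\ge\mathbb EF(\sqrt V\mathcal N),$$
*with equality for $T_n=\widehat C_n$.*

So, to first order, nothing is lost by not knowing the noise mechanism. Under these assumptions, Proposition 3.1(a) also says exactly when (1.2) is the efficiency bound.

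**Remark 5.2.** We do not claim the lower bound at $\tau=0$. By Proposition 3.1(c), however, any noise with $\tau=0$ is a limit of noises whose exact bounds are at least $V$ and tend to $V$. □

**Remark 5.3.** The proof needs no rate of forgetting for the nonlinear filter. We reveal the hidden chain at sparse times, which makes a conditional central limit theorem available. We then show that the revealed states carry a vanishing amount of information per observation (Lemma A.3). That non-degenerate observation noise prevents long conditional memory is an idea from filtering theory; see [23]. □

## 6. Two examples

When the $S_i$ are i.i.d. and $f$ depends on time $0$ only, $\Pi_1f=\mathbb E(f\mid\varepsilon_0)$. For $\tau>0$, formula (A.7) below then gives $\gamma_*$ and $\rho$.

**Example 6.1** (*Bid–ask bounce with price impact*). Take $a=0$ and $\tau>0$ in Example 2.1, and let $\mu=\mathbb E\operatorname{Var}(d_0\mid\varepsilon_0)$. Then
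$$\gamma=s^2+\tau^2,\qquad\gamma_*=\frac{\tau^2}{1-\mu s^2/\tau^2},\qquad\rho=\frac{\mu}{1-\mu s^2/\tau^2}.$$
For $s=2\tau$ we have $\mu=1-\mathbb E\tanh(4+2\mathcal N)\approx0.069$. If also $\lambda=\sigma$, then $V\approx0.39\,V^{quasi}$. □

**Example 6.2** (*Normality of the noise is not enough*). Let $\tau>0$, let $Y_i,N_i$ be independent standard normal variables, and let $\varepsilon_i=Y_i+\tau\eta_i$. By the intermediate value theorem, there is an interval $J$ with
$$\mathbb P(|Y_0|\in J)=1/2,\qquad \mathbb E(Y_0^2\mid|Y_0|\in J)=1.$$
Put $\psi_i=|N_i|$ if $|Y_i|\in J$, and $\psi_i=-|N_i|$ otherwise. Take $b=0$ and constant $\sigma,\lambda>0$.

Then $(X_{i/n})$ has exactly the law of a sampled Brownian motion, and $\varepsilon$ is a Gaussian white noise. Given $X$, the $\varepsilon_i$ are independent and centered, with constant variance $\gamma$. Here $\gamma_*=\gamma$. But $\mathbb E(\psi_0\mid\varepsilon_0)$ is an even function of $\varepsilon_0$, and it is not zero because Gaussian convolution is injective. Hence
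$$\rho=1-\mathbb E\big(\mathbb E(\psi_0\mid\varepsilon_0)^2\big)<1,\qquad V<V^{quasi}.$$
The example lies outside the setting of [12], because the conditional law of the noise depends on the last price innovation, and thus on the sampling grid. □

## 7. Conclusion

Under (H) and (M), pre-averaging with control variates has asymptotic variance (1.3), without knowledge of the noise. This variance is optimal when the noise has a Gaussian component, the drift vanishes and the coefficients are deterministic and Lipschitz. We have not treated rounding, or a noise law that changes over time, both of which are allowed in certain forms in [12]. A lower bound in the presence of leverage is also not proved here.

## Appendix. The proofs

$K$ denotes a constant that may change from line to line. The notation of Sections A.1–A.2 is independent of that of Sections A.3–A.5.

### A.1. The block statistics

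By localization, we assume (2.2) globally. Put $t_r=rk'/n$. The returns used in block $r$ involve $(S_i,\eta_i)$ only for $rk'+m\le i\le(r+1)k'$. The joint law of these $R$ segments is within $R\delta(m)\to0$ of the product of its marginals, in total variation. We may therefore assume that **the segments are independent**. Let $\mathbb E_r$ denote conditional expectation given $\mathcal F_{t_r}$ and the earlier segments. A variable measurable with respect to these is called *predictable*.

We write $\xi=\widetilde O(x_n)$ if $\|\xi\|_p\le K_p\ell^{K_p}x_n$ for every $p$, uniformly in $r$. We call $\xi$ *small* if $\xi=\widetilde O(1)$ and $\|\xi\|_2=O(n^{-a})$ for some $a>0$, again uniformly. By interpolation, a small variable times an $\widetilde O(1)$ variable is small. All dimensions are bounded by powers of $\ell$, so the choice of vector norm is immaterial. For martingale differences $\xi_r$,
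$$\Big\|\frac{k'}n\sum_r\xi_r\Big\|_2\le K\ell^{1/2}n^{-1/4}\max_r\|\xi_r\|_2 . \tag{A.1}$$

Consider centered local variables of size $\widetilde O(1)$, each depending on $O(m)$ consecutive times. By the covariance inequality, a joint cumulant of their translates is smaller than any power of $1/n$ if the windows split into two groups at distance at least $m/2$. So the absolute cumulants of any fixed order, summed over all indices up to $n$ with one index held fixed, total $\widetilde O(1)$. In particular, for such a variable $f$, constants $|x_i|\le1$ and $N\le n$,
$$\sum_{i\le N}x_if^{(i)}=\widetilde O(\sqrt N). \tag{A.2}$$

Let $\varphi_i$ be $\Phi_i$ computed from $\varepsilon$ in place of $Z$. Let $\Gamma$ be the Gram matrix of $(\varepsilon,\varphi)$ in $\mathcal H$, and let $\kappa=\langle\varphi,\psi\rangle$. Since $\Delta_iX=\widetilde O(n^{-1/2})$, we have $\Phi_i-\varphi_i=\widetilde O(n^{-1/2})$. Replacing $O_i$ by $(\varepsilon_i,\varphi_i)$ thus changes (4.2) by $\widetilde O(n^{-1/2})$. After this replacement, its mean differs from $\Gamma$ only by autocovariances at lags at least $m$. So (A.2) gives
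$$\widehat\Gamma_r-\Gamma=\widetilde O(n^{-1/4}),\qquad\widehat\Gamma-\Gamma=\widetilde O(n^{-1/2}),\qquad\overline\Phi-\mathbb E\varphi_0=\widetilde O(n^{-1/2}). \tag{A.3}$$

Let $\Xi_r$ be the vector of all statistics (4.1) in block $r$. Let $\Xi^0_r$ be the same vector with $b$, $\Phi_i$, $\overline\Phi$ replaced by $0$, $\varphi_i$, $\mathbb E\varphi_0$. Let $G_r$ be $\Xi_r^0$ with $\sigma,\lambda$ frozen at time $t_r$. Both $\Xi_r^0$ and $G_r$ are $\widetilde O(1)$ and have $\mathbb E_r$-mean zero.

Finally, let $\Sigma_r$ be the covariance matrix of the Gaussian vector
$$\overline O_j=e_0\int_0^1g_j\,dM-\frac1A\int_0^1g_j'\,dN,\qquad\overline U_j=\int_0^1g_j\,dN^\phi,\qquad j\le m. \tag{A.4}$$
Here $e_0$ is the first basis vector, and $(M,N)$ is a Brownian motion with
$$\operatorname{Var}M_1=c_{t_r},\qquad\operatorname{Cov}N_1=\Gamma,\qquad\operatorname{Cov}(M_1,N_1)=\lambda_{t_r}\langle\psi,(\varepsilon,\varphi)\rangle .$$

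**Lemma A.1.** (a) *We have $\mathbb E_r(G_rG_r^\top)=\Sigma_r+\widetilde O(n^{-1/2})$, and the conditional fourth cumulants of $G_r$ are $\widetilde O(n^{-1/2})$.*

(b) *$\Xi_r-G_r$ is small. For predictable symmetric matrices $Q_r=\widetilde O(1)$,*
$$\frac{k'}n\sum_r\big(\Xi_r^\top Q_r\Xi_r-G_r^\top Q_rG_r\big)=o_P(n^{-1/4}).$$

**Proof.** (a) Sum by parts in (4.1). The vector $G_r$ is then a conditionally Gaussian vector plus a conditionally independent vector made of sums $k^{-1/2}\sum_ix(i/k)f^{(i)}$. Here $f$ is $\lambda_{t_r}\psi$, $\varepsilon$ or a centered component of $\varphi$, and $x$ equals $g_j$ or $-g_j'/A$ up to $\widetilde O(1/k)$. For two such weight functions $x,\bar x$,
$$\frac1k\sum_ix\Big(\frac ik\Big)\bar x\Big(\frac{i+h}k\Big)=\int_0^1x\bar x+\widetilde O\Big(\frac{1+|h|}k\Big).$$
Multiplying by the covariance at lag $h$ and summing over $h$ proves the first claim. The fourth cumulants are $\widetilde O(k^{-2}\cdot k)$, by the bound preceding (A.2).

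(b) We first show that
$$\Xi_r=\Xi_r^0+p_r+p+e_r, \tag{A.5}$$
where $p_r$ is predictable, $p$ does not depend on $r$, all of $p_r,p,e_r$ are $\widetilde O(n^{-1/4})$, and $\|e_r\|_2\le K\ell^Kn^{-1/2}$.

The centering by $\overline\Phi$ produces $p$, by (A.3). The drift frozen at $t_r$ goes into $p_r$, and the rest of the drift goes into $e_r$ by (2.2). It remains to treat sums $\sum_ix_i(\Phi_i-\varphi_i)$ over a block, with constants $x_i=\widetilde O(k^{-1/2})$. Taylor's formula gives
$$\Phi_i-\varphi_i=\sum_{h<\ell}(\partial_h\varphi)_i\Big(\int_{(i-h-1)/n}^{(i-h)/n}\sigma\,dW+n^{-1/2}\lambda_{(i-h-1)/n}\psi_{i-h}\Big)+\widetilde O(n^{-1}).$$
The remainder contributes $\widetilde O(n^{-3/4})$. For each $h$, the Brownian terms form a martingale conditionally on the noise, and contribute $\widetilde O(n^{-1/2})$. In the other terms, freezing $\lambda$ costs at most $K\ell^Kn^{-1/2}$ in $L^2$. Replacing $(\partial_h\varphi)_i\psi_{i-h}$ by its mean then costs $\widetilde O(n^{-1/2})$, by (A.2). What is left is predictable and $\widetilde O(n^{-1/4})$. This proves (A.5).

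Insert (A.5) in the quadratic form. The terms containing $e_r$, and those quadratic in $(p_r,p)$, are at most $K\ell^Kn^{-1/2}$ in $L^1$. The same bound holds for $\frac{k'}n\sum_rp_r^\top Q_r\Xi_r^0$ and for $p^\top\frac{k'}n\sum_rQ_r\Xi^0_r$, by (A.1). So we may replace $\Xi_r$ by $\Xi_r^0$.

By (2.2), $\Xi_r^0-G_r$ is small. Integrate out the noise first, to see that each entry of $\mathbb E_r(\Xi^0_r\Xi_r^{0\top}-G_rG_r^\top)$ is a linear combination, with total weight $\widetilde O(1)$, of
$$\mathbb E_r(\sigma_t^2-\sigma_{t_r}^2),\qquad\mathbb E_r(\lambda_t^2-\lambda_{t_r}^2),\qquad\mathbb E_r(\lambda_t-\lambda_{t_r}),\qquad t\in[t_r,t_{r+1}].$$
These are $O(k'/n)$ by (2.2). Thus $\Xi_r^{0\top}Q_r\Xi^0_r-G_r^\top Q_rG_r$ is a small martingale difference plus $\widetilde O(n^{-1/2})$, and (A.1) concludes. □

### A.2. Proof of Theorem 4.1

**(1) The tuning parameters.** By Lemma A.1, $\Xi_r\Xi_r^\top-\Sigma_r$ is an $\widetilde O(1)$ martingale difference plus a small term. Average over $L$ blocks, and use (2.2), (A.3) and $\int g_2g_2'=0$. It follows that
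$$\widetilde\Gamma_r-\Gamma,\qquad\widetilde c_r-c_{t_r},\qquad\widetilde\kappa_r-\lambda_{t_r}\kappa$$
are small.

A star will indicate that a quantity of the first step is computed from $(\Gamma,c_{t_r},\lambda_{t_r}\kappa)$. Because of the ridge term and the truncations, all these quantities are locally Lipschitz functions of the three inputs. Their sizes and Lipschitz constants are bounded by polynomials in $\ell$ and the inputs. So each is predictable, is $\widetilde O(1)$, and differs from its starred version by a small term.

The vector $\alpha^*$ minimizes $\|\varepsilon-\alpha\cdot\varphi\|^2+|\alpha|^2/\ell$. Trigonometric polynomials with rational frequencies are dense in $L^4$ of any probability measure on a Euclidean space. By (2.3), the $\phi_l$ therefore span a dense subspace of $\mathcal H_0$. So the minimum tends to $\gamma_*$, and $\alpha^*\cdot\varphi\to\Pi_0\varepsilon$ in $\mathcal H$. In the same way $\beta_r^*=\lambda_{t_r}\beta^\circ$, with $\beta^\circ\cdot\varphi\to\Pi_0\psi$. Uniformly in $r$, we get
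$$\widetilde\gamma^*\to\gamma_*,\qquad\widetilde v_r^*-v_{t_r}\to0,\qquad\theta_r^*-\sqrt{\gamma_*/v_{t_r}}\to0 .$$
This proves $\widehat V_n\to V$.

**(2) Reduction to a martingale.** Fix $a=(1,-\alpha)$ and $\beta$ in the Gaussian model (A.4), and put $M'=M-\beta\cdot N^\phi$. Then
$$z_j=\int g_j\,dM'-\frac1A\int g_j'\,d(a\cdot N),\qquad y_j=\int g_j\,d(\beta\cdot N^\phi).$$
Since $\int(g_jg_l)'=0$, the $z_j$ are uncorrelated, and
$$\mathbb Ez_j^2=\operatorname{Var}M_1'+\omega_j^2a^\top\Gamma a,\qquad\mathbb Ez_jy_j=\operatorname{Cov}(M_1',\beta\cdot N^\phi_1).$$
With $\Gamma$ in place of $\widehat\Gamma$, the expression (4.4) therefore has mean exactly $\operatorname{Var}M_1=c_{t_r}$ in this model, whatever the tuning parameters.

Write the part of (4.4) that is quadratic in $\Xi_r$ as $\Xi_r^\top Q_r\Xi_r$. By (2.2) and (A.1), and since $Lk'/n=o(n^{-1/4})$, we have $\frac{k'}n\sum_{r\ge L}c_{t_r}=C+o_P(n^{-1/4})$. Apply (A.3) and Lemma A.1, and then use (A.1) to replace $Q_r$ by $Q_r^*$. This gives
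$$n^{1/4}(\widehat C_n-C)=\sum_{r\ge L}\chi_r+o_P(1),\qquad\chi_r=n^{1/4}\frac{k'}n\Big(G_r^\top Q_r^*G_r-\mathbb E_r(G_r^\top Q^*_rG_r)\Big). \tag{A.6}$$

**(3) The variance.** By Lemma A.1(a), the conditional variance of $G_r^\top Q_r^*G_r$ equals its value $\mathcal V_r$ in the Gaussian model, up to $\widetilde O(n^{-1/2})$. We drop the index $r$, and write $v$ and $\theta$ for $\widetilde v^*$ and $\theta^*$.

The $z_j$ are uncorrelated, with variances $s_j^2=v+\widetilde\gamma^*\omega_j^2$. The $y_j$ are uncorrelated, with variance $\nu=\lambda^2\|\beta^\circ\cdot\varphi\|^2=c-v+o(1)$. Moreover,
$$\operatorname{Cov}\Big(\frac{z_j}{s_j},y_l\Big)=\frac{\lambda^2\langle\psi-\beta^\circ\!\cdot\varphi,\,\beta^\circ\!\cdot\varphi\rangle}{s_j}\,1_{\{j=l\}}-\lambda\langle\varepsilon-\alpha^*\!\cdot\varphi,\,\beta^\circ\!\cdot\varphi\rangle\,\frac{\omega_j}{s_j}\int_0^1\sqrt2\cos(\pi jx)g_l(x)\,dx .$$
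Let $\epsilon_n$ be the operator norm of this matrix. It is at most $\sqrt\nu$, by the Cauchy–Schwarz inequality. If $\gamma_*>0$ it tends to zero. Indeed, both inner products tend to zero, $\omega_j/s_j$ is bounded, and the matrix of integrals has norm at most one.

A Gaussian quadratic form has variance $2\operatorname{tr}((Q\Sigma)^2)$. Hence
$$\mathcal V=\big(2+O(\epsilon_n)\big)\sum_jw_j^2s_j^4+\big(4\nu+O(\epsilon_n)\big)\sum_jw_j'^2s_j^2 .$$
Uniformly over $\theta^2\in[1/\ell,\ell]$, comparison with integrals gives
$$\sum_{j\le m}(1+\theta^2\omega_j^2)^{-2}\sim\frac A{4\theta},\qquad\sum_{j\le m}(1+\theta^2\omega_j^2)^{-1}\sim\frac A{2\theta}.$$
If $\gamma_*>0$, then $s_j^2=v(1+\theta^2\omega_j^2)$ for large $n$, and so
$$A\mathcal V=8\theta v^2+8\theta v\nu+o(1)=8c\sqrt{\gamma_*v}+o(1).$$
If $\gamma_*=0$, then $s_j^2\le v(1+\theta^2\omega_j^2)$ for large $n$, and $A\mathcal V=O(\theta)\to0$. In both cases,
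$$\sum_{t_r\le t}\mathbb E_r\chi_r^2\to8\int_0^tc_s\sqrt{\gamma_*v_s}\,ds .$$

**(4) Stable convergence.** We have $\sum_r\mathbb E\chi_r^4\le K\ell^Kn^{-1/2}$. To work with a filtration that does not depend on $n$, add an independent Brownian motion $W'$. Realize noise segment $r$ as a measurable function of $|W'_{t_{r+1}}-W'_{t_r}|$, which does not change any joint law with $\mathcal F^{(0)}$.

By symmetry, $\chi_r$ is conditionally uncorrelated with the increment of $W'$. It is conditionally uncorrelated with the increment of $W$, because integrating out the noise leaves an even functional of the increments of $W$. By martingale representation, it is also conditionally uncorrelated with the increment of any bounded martingale orthogonal to $(W,W')$. Together with step (3), these are the hypotheses of the stable limit theorem [13, Theorem IX.7.28], and the result follows from (A.6). □

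All the estimates depend on the coefficients only through the constant in (2.2). The proof therefore also applies to (5.1), and gives $n^{1/4}(\widehat C_n-C_{n,u_n})\to N(0,V)$ under $\mathbb P_{n,u_n}$ for every bounded sequence $u_n$.

### A.3. Two lemmas on the space $\mathcal H$

**Lemma A.2.** *We have $\mathcal H_1=\mathcal H_0+\mathbb R\varepsilon$. If $\tau>0$ and $\Lambda$ is the Gram matrix of $(\Pi_1\eta,\Pi_1\psi)$, then $\gamma_*\ge\tau^2$ and*
$$\gamma_*=\tau^2/\Lambda_{11},\qquad1-\rho=\Lambda_{22}-\Lambda_{12}^2/\Lambda_{11}. \tag{A.7}$$

**Proof.** Let $f=F(\varepsilon_1,\dots,\varepsilon_p)$, with $F$ bounded and having two bounded derivatives. Such variables are dense in $\mathcal H_1$, by (2.3). Let $f'=\sum_j\partial_jF(\varepsilon_1,\dots,\varepsilon_p)$, and let $\bar\varepsilon$ be the mean of $\varepsilon_1,\dots,\varepsilon_q$. The variable
$$H_q=\sum_{i=1}^qF(\varepsilon_{i+1}-\bar\varepsilon,\dots,\varepsilon_{i+p}-\bar\varepsilon)$$
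is a function of the increments. By Taylor's formula,
$$H_q=\sum_{i=1}^q\big(f^{(i)}-\mathbb E(f')\varepsilon_i\big)-\bar\varepsilon\sum_{i=1}^q\big(f'^{(i)}-\mathbb Ef'\big)+O(q\bar\varepsilon^2).$$
Centered partial sums are $O(\sqrt q)$ in $L^8$, so the last two terms are bounded in $L^4$. By (2.3), $H_q/q\to f-\mathbb E(f')\varepsilon$ in $\mathcal H$. Since $\mathcal H_0+\mathbb R\varepsilon$ is closed, the first claim follows.

The sum of the $\eta_i$ over a window is independent of $S$ and of their differences within the window. Hence $\eta\perp\mathcal H_0$. With $e=\varepsilon-\Pi_0\varepsilon$, we get $\langle\eta,e\rangle=\langle\eta,\varepsilon\rangle=\tau$. So $\gamma_*\ge\tau^2$ and $\Pi_1\eta=\tau e/\gamma_*$. Finally, $\Pi_0\psi$ is the part of $\Pi_1\psi$ orthogonal to $e$. This gives (A.7). □

For an integer $q$, we call $(S_{jq})_{j\in\mathbb Z}$ the *skeleton*. Given the skeleton, the pieces $(S_i,\eta_i)_{(j-1)q<i\le jq}$ are independent. They remain independent if we also condition on all the $\varepsilon_i$. The conditional law of a piece then depends only on its two skeleton states and its own values of $\varepsilon$.

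For a linear combination $f$ of $\eta_0$ and $\psi_0$, put
$$F_q=\sum_{i=1}^qf^{(i)},\qquad T_q=\mathbb E(F_q\mid S_0,S_q,\varepsilon_1,\dots,\varepsilon_q),\qquad T^0_q=\mathbb E(F_q\mid\varepsilon_1,\dots,\varepsilon_q),$$
and $D_q=\|F_q-T_q\|_2^2$.

**Lemma A.3.** *If $\tau>0$, then $\|T_q-T_q^0\|_2^2=o(q)$ and $D_q/q\to\|f-\Pi_1f\|^2$.*

**Proof.** (1) Conditioning on one more state can only reduce the residual variance. By conditional independence, $D_{q+q'}\ge D_q+D_{q'}$. Hence $D_q/q$ has a limit $D\le\|f\|^2$.

(2) Fix an integer $p$. Write $\varepsilon^{in}=(\varepsilon_1,\dots,\varepsilon_q)$, and let $\varepsilon^{out}$ consist of the $p$ values of $\varepsilon$ on each side of this window. Put
$$T'=\mathbb E(F_q\mid\varepsilon^{in},\varepsilon^{out},S_{-p},S_{q+p})=t_q(\varepsilon^{in},\varepsilon^{out},S_{-p},S_{q+p}).$$
Then $\|F_q-T'\|_2\le D_{q+2p}^{1/2}+K\sqrt p$. Adding $S_0,S_q$ to the conditioning turns $T'$ into $T_q$. Therefore
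$$\|T_q-T'\|_2^2=\|F_q-T'\|_2^2-D_q=o(q).$$

Now replace $\varepsilon^{out}$ by an independent vector $\zeta\sim N(0,\tau^2I_{2p})$. Consider the log-density of the law of $(S,\varepsilon^{in},\zeta)$ with respect to that of $(S,\varepsilon^{in},\varepsilon^{out})$. It is a sum of $2p$ terms $(Y(S_i)^2-2\zeta_iY(S_i))/2\tau^2$. Under the former law it is tight as $q\to\infty$, so the former law is contiguous to the latter. For every $a>0$, it follows that
$$\mathbb P\big(|t_q(\varepsilon^{in},\zeta,S_{-p},S_{q+p})-T_q|>a\sqrt q\big)\to0 .$$

The law of $(S_{-p},(S_0,\dots,S_q),S_{q+p})$ is within $2\delta(p)$ of the product of its three marginals. So we may also replace $S_{-p}$ and $S_{q+p}$ by independent copies, at a cost of $2\delta(p)$. By Fubini's theorem, we can then fix the values of these copies and of $\zeta$. We obtain a function $t_q'$ such that
$$\limsup_q\mathbb P\big(|t'_q(\varepsilon^{in})-T_q|>a\sqrt q\big)\le2\delta(p).$$
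The variables $T_q/\sqrt q$ are bounded in $L^8$, and $T_q^0$ is the best $L^2$ approximation of $T_q$ by a function of $\varepsilon^{in}$. Truncating $t_q'$ at $\pm M\sqrt q$ gives
$$\limsup_q\|T_q-T_q^0\|_2^2/q\le K\big(M^{-2}+a^2+M^2\delta(p)\big).$$
Let $p\to\infty$ and $a\to0$, and then $M\to\infty$. This proves the first claim. By interpolation, also $\|T_q-T_q^0\|_4^2=o(q)$.

(3) Let $g$ be a local variable that is a function of $\varepsilon$. Conditioning on the skeleton and on $\varepsilon$ shows that $\operatorname{Var}\sum_{i=1}^{Nq}(f-g)^{(i)}\ge ND_q$. Hence $\|f-\Pi_1f\|^2\ge D$.

Conversely, the translates of $F_q-T_q$ by multiples of $q$ are orthogonal. Splitting a long sum of translates into its $q$ residue classes gives $\|(F_q-T_q)/q\|^2\le D_q/q$. By (2.3) and step (2), $\|(T_q-T_q^0)/q\|\to0$. Since $f=F_q/q$ in $\mathcal H$ and $T_q^0\in\mathcal H_1$, we get $\|f-\Pi_1f\|^2\le D$. □

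**Proof of Proposition 3.1.** The first two claims in (a) follow from (3.1). In the jointly Gaussian case, a function of finitely many increments has the same covariances with $\varepsilon_i$ and $\psi_i$ as its linear regression on those increments. That regression vanishes in $\mathcal H$, so $\Pi_0\varepsilon=\Pi_0\psi=0$.

For (b), the location score of $(\varepsilon_1,\dots,\varepsilon_q)$ is $T_q^0/\tau$ with $f=\eta_0$. By the two lemmas, $I_q/q\to\|\Pi_1\eta\|^2/\tau^2=1/\gamma_*$.

For (c), let $g$ be a smooth bounded function of finitely many increments of $\varepsilon$. Then $\mathbb E(g\mid S)$ is a function of the increments of $Y(S)$. Conditioning on $S$ does not increase long-run variances, so $\gamma_*$ and $\rho$ are smallest at $\tau=0$. For a fixed function $g$, the norms $\|\varepsilon-g\|$ and $\|\psi-g\|$ are continuous in $\tau$, by (2.3). Their infima are thus upper semicontinuous, and hence continuous at $0$. □

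### A.4. The information in one block

We now work in the setting of Section 5. Let $\mathcal R_q$ be the vector of the two residuals $F_q-T_q$ for $f=\eta_0$ and $f=\psi_0$. Put $\Lambda^q=I-\operatorname{Cov}(\mathcal R_q)/q$. By Lemma A.3 and polarization, $\Lambda^q\to\Lambda$. For large $q$, define $\gamma_q,\rho_q$ by (A.7) with $\Lambda^q$ in place of $\Lambda$. Then
$$\gamma_q\to\gamma_*,\qquad\rho_q\to\rho. \tag{A.8}$$

Fix such a $q$ and a number $A\ge1$, and put $k=q[A\sqrt n/q]$. We enlarge the experiment by revealing the skeleton and all values $X_{rk/n}$. We also add observations to complete the last block, extending the coefficients as constants. The law of the skeleton does not depend on $u$. Given the skeleton, the blocks are independent, once the starting value of $X$ has been subtracted in each.

Consider one block, with indices relabeled $0,\dots,k$, and write $s=un^{-1/4}$. On this block, decompose $W$ into its bridge $W^\circ$ and its standardized increment $\zeta$. Then
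$$n^{1/4}(X_{i/n}-X_0)=m_i(s)+g_i(s)\,\zeta .$$
Here $m_i(s)$ is a function of $(S,W^\circ)$ and $g_i(s)$ is deterministic. Both are affine in $s$, and $g_k(s)$ is bounded away from zero for $|s|\le s_0$.

Take a reference measure under which $S,\eta,W^\circ$ have their given laws and $y$ is an independent standard normal variable, with density $\mathfrak n$. Put $x_i=m_i+g_i(y-m_k)/g_k$ and
$$\mathcal L_n(s)=\frac{\mathfrak n((y-m_k)/g_k)}{g_k\,\mathfrak n(y)}\exp\Big(\frac1{\tau n^{1/4}}\sum_{i=1}^kx_i\eta_i-\frac1{2\tau^2\sqrt n}\sum_{i=1}^kx_i^2\Big). \tag{A.9}$$
Under the measure with density $\mathcal L_n(s)$, the variables $(y-m_k)/g_k$ and $\eta_i'=\eta_i-n^{-1/4}x_i/\tau$ are independent standard normals, independent of $(S,W^\circ)$. So $(y,\varepsilon_1,\dots,\varepsilon_k)$ has the law of
$$\big(n^{1/4}(X_{k/n}-X_0),\,Z_1-X_0,\dots,Z_k-X_0\big),$$
jointly with the skeleton. The likelihood of the block is therefore
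$$p_n(s)=\mathbb E(\mathcal L_n(s)\mid\mathcal G_n)>0,\qquad\mathcal G_n=\sigma(y,\varepsilon_1,\dots,\varepsilon_k,S_0,S_q,\dots,S_k).$$

A dot denotes a derivative in $s$. The derivative of the exponent in (A.9) is $\tau^{-1}n^{-1/4}\sum_i\dot x_i\eta_i'$, which is conditionally Gaussian under $\mathcal L_n(s)$. Differentiating further, we see that the first three derivatives of $\log\mathcal L_n(s)$ have moments of all orders under $\mathcal L_n(s)$. These are bounded uniformly in $n$, in the block, and in $|s|\le s_0$.

We may thus differentiate twice under the conditional expectation. The ratios $\dot p_n/p_n$ and $\ddot p_n/p_n$ are the conditional expectations of $\dot{\mathcal L}_n/\mathcal L_n$ and $\ddot{\mathcal L}_n/\mathcal L_n$ under that measure. Hence the score $\xi=\dot p_n(0)/p_n(0)$ has bounded moments of all orders under $s=0$, and $\partial_s^2\sqrt{p_n(s)}$ is bounded in $L^2$ of the reference measure. By Taylor's formula, under $s=0$,
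$$\Big\|\sqrt{p_n(s)/p_n(0)}-1-s\xi/2\Big\|_2\le Ks^2 . \tag{A.10}$$

**Lemma A.4.** *Along blocks whose starting times tend to $t$, the variance of $\xi$ under $s=0$ tends to a limit $h_t^2\,\mathcal I_{A,q}(t)$. Uniformly in $t$,*
$$\lim_{A\to\infty}\frac{\mathcal I_{A,q}(t)}A=\frac{c_t}{2\sqrt{\gamma_q(\sigma_t^2+\rho_q\lambda_t^2)}} .$$

**Proof.** (1) *A conditional central limit theorem.* We work under the reference measure, and rescale the block to the time interval $[0,A]$. Split the partial sums of $n^{-1/4}(\eta_i,\psi_i)$, at multiples of $q$, into their conditional means given $\mathcal G_n$ and the residuals.

The conditional means are partial sums of a stationary, centered, geometrically mixing sequence with all moments. Their finite-dimensional laws converge to those of a Brownian motion $(\widehat B,\widehat\Psi)$. Its covariance is $\Lambda^q$, because means and residuals are orthogonal.

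Given $\mathcal G_n$, the residuals are sums of independent centered vectors. The averages of their conditional covariances and fourth moments converge, by the ergodic theorem. By Lyapunov's theorem, their conditional finite-dimensional laws converge in probability to those of a Brownian motion $(B^\perp,\Psi^\perp)$ with covariance $I-\Lambda^q$.

We take the two limits independent. Then $B=\widehat B+B^\perp$ and $\Psi=\widehat\Psi+\Psi^\perp$ are independent standard Brownian motions.

(2) *Convergence of the information.* Let $\mathcal L(s)$ be (A.9) with the normalized sums replaced by $\int_0^A x\,dB$ and $\int_0^A x^2$, and with constant coefficients $(1+sh_t)(\sigma_t,\lambda_t)$. Let $\mathcal G=\sigma(y,\widehat B,\widehat\Psi)$ and $p=\mathbb E(\mathcal L\mid\mathcal G)$. In this step, everything is evaluated at $s=0$.

Let $\mathcal X_n$ consist of $y$ and of the increments, over a fixed finite grid, of the rescaled bridge and the two partial sum processes. Let $\mathcal X$ be its limit. Since $\eta$ is independent of $(x,\dot x)$, replacing $x,\dot x$ by step functions on a fine grid changes the sums in $\mathcal L_n,\dot{\mathcal L}_n$ by little in probability, uniformly for large $n$. Hence
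$$(\mathcal L_n,\dot{\mathcal L}_n,\mathcal X_n)\to(\mathcal L,\dot{\mathcal L},\mathcal X)\quad\text{in law}.$$
We have $\mathbb E\mathcal L_n=1=\mathbb E\mathcal L$, so $\mathcal L_n$ is uniformly integrable. Since $\mathbb E\big(\mathcal L_n(\dot{\mathcal L}_n/\mathcal L_n)^4\big)\le K$, the Cauchy–Schwarz inequality shows that $\dot{\mathcal L}_n$ and $\dot{\mathcal L}_n^2/\mathcal L_n$ are uniformly integrable too.

Given $a>0$, choose a grid and a bounded Lipschitz map $F$ such that $\mathbb E|(\mathcal L,\dot{\mathcal L})-F(\mathcal X)|<a$. By uniform integrability, the same inequality holds at stage $n$ for large $n$. By step (1), $\mathbb E(F(\mathcal X_n)\mid\mathcal G_n)\to\mathbb E(F(\mathcal X)\mid\mathcal G)$ in law. Conditional expectation contracts $L^1$, so $(p_n,\dot p_n)\to(p,\dot p)$ in law.

Finally $p>0$, and $\dot p_n^2/p_n\le\mathbb E(\dot{\mathcal L}_n^2/\mathcal L_n\mid\mathcal G_n)$ is uniformly integrable. So the variance $\mathbb E(\dot p_n^2/p_n)$ of the score tends to $\mathbb E(\dot p^2/p)$.

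(3) *The limit experiment.* Write $\theta=1+sh_t$, and omit the subscript $t$. Under $\mathcal L(s)$ we have $x=\theta(\sigma W+\lambda\Psi)$ and $y=x_A$, with $W$ a Brownian motion. By Girsanov's theorem, each of the Brownian motions $N$ above acquires the drift $\tau^{-1}\operatorname{Cov}(N_1,B_1)\,x$.

This drift is zero for $W$ and $\Psi$. It is also zero for the normalized part $U$ of $\widehat\Psi$ orthogonal to $\widehat B$; we omit $U$ if that part vanishes. For $\mathcal Y=\tau\widehat B/\Lambda^q_{11}$, the drift is $x$. So the limit experiment consists in observing $\mathcal Y$, $U$ and $x_A$ in the system
$$d\mathcal Y=x\,dz+\sqrt{\gamma_q}\,dB',\qquad dx=\theta\,(\beta\,dU+a\,dB'+\sigma'dW'),\qquad x_0=0,\qquad z\in[0,A].$$
Here $U,B',W'$ are independent standard Brownian motions, and
$$\beta^2=(1-\rho_q)\lambda^2,\qquad v:=a^2+\sigma'^2=\sigma^2+\rho_q\lambda^2,\qquad\sigma'\ge\sigma .$$
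Thus $\mathbb E(\dot p^2/p)=h_t^2\,\mathcal I_{A,q}(t)$, where $\mathcal I_{A,q}(t)$ is the Fisher information of this system for $\theta$ at $\theta=1$.

The Kalman–Bucy filter is
$$d\widehat x=\theta\beta\,dU+G\,d\nu,\qquad d\nu=(d\mathcal Y-\widehat x\,dz)/\sqrt{\gamma_q}.$$
The conditional variance is $P=\sqrt{\gamma_q}(G-\theta a)$, and it solves $P'=\theta^2v-G^2$ with $P_0=0$. Therefore
$$G_z=\theta\sqrt v\,\tanh\Big(\theta z\sqrt{v/\gamma_q}+\operatorname{artanh}(a/\sqrt v)\Big).$$
At $\theta=1$, both $G_z$ and $\partial_\theta G_z$ tend to $\sqrt v$ as $z\to\infty$. The convergence is uniform in $t$, because $|a|/\sqrt v$ stays away from $1$. The derivative $\mathcal D=\partial_\theta\widehat x$ solves
$$d\mathcal D=\beta\,dU+\partial_\theta G\,d\nu-\gamma_q^{-1/2}G\,\mathcal D\,dz .$$
Hence $\mathbb E\mathcal D_z^2\to(\beta^2+v)\sqrt{\gamma_q}/(2\sqrt v)$, where $\beta^2+v=c$. The score of $(\mathcal Y,U)$ is $\gamma_q^{-1/2}\int\mathcal D\,d\nu$, and $x_A$ is conditionally $N(\widehat x_A,P_A)$. So
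$$\mathcal I_{A,q}=\frac1{\gamma_q}\int_0^A\mathbb E\mathcal D_z^2\,dz+\frac{\mathbb E\mathcal D_A^2}{P_A}+\frac{(\partial_\theta P_A)^2}{2P_A^2}.$$
The last two terms stay bounded, since $P_A\to\sqrt{\gamma_q}(\sqrt v-a)>0$. Dividing by $A$ gives the result. □

### A.5. Proof of Theorem 5.1

**(1) LAN for the enlarged experiment.** We work under $u=0$. Let $\xi_r$ be the score of block $r$. It is a function of the chain, the $\eta_i$ and the Brownian increments in that block, and it has bounded moments. By mixing, $n^{-1/2}\sum_r(\xi_r^2-\mathbb E\xi_r^2)\to0$ in $L^2$. Lemma A.4 and dominated convergence then give
$$n^{-1/2}\sum_r\xi_r^2\to V':=\frac1A\int_0^1h_t^2\,\mathcal I_{A,q}(t)\,dt\qquad\text{in }L^2 .$$
Let $\mathbb E'$ be conditional expectation given the skeleton. The same convergence holds with $\mathbb E'\xi_r^2$ in place of $\xi_r^2$. Under $\mathbb E'$ the $\xi_r$ are independent and centered, so $\Delta_n=n^{-1/4}\sum_r\xi_r\to N(0,V')$ by Lyapunov's theorem.

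Let $\zeta_r=\sqrt{p_n(s)/p_n(0)}-1$ for block $r$, with $s=un^{-1/4}$. Then $2\mathbb E'\zeta_r=-\mathbb E'\zeta_r^2$. By (A.10), we have $\max_r|\zeta_r|\to0$, and both $\sum\zeta_r^2$ and $\sum\mathbb E'\zeta_r^2$ tend to $u^2V'/4$, in probability. Also $2\sum(\zeta_r-\mathbb E'\zeta_r)=u\Delta_n+o_P(1)$. The likelihood ratio $\mathcal E_n$ of the enlarged experiment therefore satisfies
$$\log\mathcal E_n=2\sum_r\log(1+\zeta_r)=u\Delta_n-u^2V'/2+o_P(1). \tag{A.11}$$

Now let $A\to\infty$ and then $q\to\infty$. By Lemma A.4 and (A.8),
$$V'\to\int_0^1\frac{h_t^2c_t}{2\sqrt{\gamma_*v_t}}\,dt=V. \tag{A.12}$$

**(2) Return to the original experiment.** Put $\Theta_n=n^{1/4}(\widehat C_n-C)$. By the end of Section A.2, $\Theta_n\to N(uV,V)$ under $\mathbb P_{n,u}$. Fix $A$ and $q$, and let $(\Theta,\Delta)$ be any subsequential limit in law of $(\Theta_n,\Delta_n)$ under $u=0$. Le Cam's third lemma and (A.11) give
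$$\mathbb E\big(\Theta\,e^{u\Delta-u^2V'/2}\big)=uV\qquad\text{for all }u.$$
Both marginals are Gaussian, so we may differentiate at $u=0$. We obtain $\mathbb E\Theta\Delta=V$, that is,
$$\mathbb E(\Delta-\Theta)^2=V'-V .$$

By (A.11), the sequence $\mathcal E_n$ is uniformly integrable. If $V'\le V+1$, it follows that for every $M$,
$$\limsup_n\mathbb E\big|\mathcal E_n-M\wedge e^{u\Theta_n-u^2V/2}\big|\le K\sqrt{V'-V}+\mathbb E\big(e^{u\sqrt V\mathcal N-u^2V/2}-M\big)^+ ,$$
where $K$ depends only on $u$ and $V$.

The variable $\Theta_n$ is a function of $Z_1,\dots,Z_n$, and $d\mathbb P_{n,u}/d\mathbb P_{n,0}=\mathbb E(\mathcal E_n\mid Z_1,\dots,Z_n)$. So the same bound holds with $d\mathbb P_{n,u}/d\mathbb P_{n,0}$ in place of $\mathcal E_n$. The left side then no longer depends on $A$ or $q$. Using (A.12) and letting $M\to\infty$ proves (5.2).

**(3) Conclusion.** The family $(\mathbb P_{n,u})$ is LAN with information $V$, and $n^{1/4}(C_{n,u}-C)\to uV$. The convolution and local asymptotic minimax theorems [22, Section 3.11] give (a) and (b), with variance $V^2/V=V$. Equality holds for $\widehat C_n$, because its limit law is $N(0,V)$ along every bounded sequence $u_n$. □

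## References

[1] Y. Aït-Sahalia, P.A. Mykland, L. Zhang, Ultra high frequency volatility estimation with dependent microstructure noise, J. Econometrics 160 (2011) 160–175.

[2] R. Altmeyer, M. Bibinger, Functional stable limit theorems for quasi-efficient spectral covolatility estimators, Stochastic Process. Appl. 125 (2015) 4556–4600.

[3] M. Bibinger, N. Hautsch, P. Malec, M. Reiß, Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency, Ann. Statist. 42 (2014) 1312–1346.

[4] M. Bibinger, M. Jirak, M. Reiß, Volatility estimation under one-sided errors with applications to limit order books, Ann. Appl. Probab. 26 (2016) 2754–2790.

[5] P.J. Bickel, Y. Ritov, Inference in hidden Markov models I: local asymptotic normality in the stationary case, Bernoulli 2 (1996) 199–228.

[6] S. Clinet, Y. Potiron, Efficient asymptotic variance reduction when estimating volatility in high frequency data, J. Econometrics 206 (2018) 103–142.

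[7] R. Da, D. Xiu, When moving-average models meet high-frequency data: uniform inference on volatility, Econometrica 89 (2021) 2787–2825.

[8] L.R. Glosten, L.E. Harris, Estimating the components of the bid/ask spread, J. Financ. Econ. 21 (1988) 123–142.

[9] A. Gloter, J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality, ESAIM Probab. Stat. 5 (2001) 225–242.

[10] P.R. Hansen, A. Lunde, Realized variance and market microstructure noise, J. Bus. Econom. Statist. 24 (2006) 127–161.

[11] J. Jacod, Y. Li, X. Zheng, Estimating the integrated volatility with tick observations, J. Econometrics 208 (2019) 80–100.

[12] J. Jacod, P.A. Mykland, Microstructure noise in the continuous case: approximate efficiency of the adaptive pre-averaging method, Stochastic Process. Appl. 125 (2015) 2910–2936.

[13] J. Jacod, A.N. Shiryaev, Limit Theorems for Stochastic Processes, second ed., Springer, 2003.

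[14] I. Kalnina, O. Linton, Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error, J. Econometrics 147 (2008) 47–59.

[15] Y. Li, S. Xie, X. Zheng, Efficient estimation of integrated volatility incorporating trading information, J. Econometrics 195 (2016) 33–50.

[16] Z.M. Li, O. Linton, A ReMeDI for microstructure noise, Econometrica 90 (2022) 367–389.

[17] A. Madhavan, M. Richardson, M. Roomans, Why do security prices change? A transaction-level analysis of NYSE stocks, Rev. Financ. Stud. 10 (1997) 1035–1064.

[18] P.A. Mykland, L. Zhang, Between data cleaning and inference: pre-averaging and robust estimators of the efficient price, J. Econometrics 194 (2016) 242–262.

[19] S.C. Port, C.J. Stone, Fisher information and the Pitman estimator of a location parameter, Ann. Statist. 2 (1974) 225–247.

[20] M. Reiß, Asymptotic equivalence for inference on the volatility from noisy observations, Ann. Statist. 39 (2011) 772–802.

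[21] H. Spohn, Large Scale Dynamics of Interacting Particles, Springer, 1991.

[22] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[23] R. van Handel, The stability of conditional Markov processes and Markov chains in random environments, Ann. Probab. 37 (2009) 1876–1925.

[24] R.T. Varneskov, Estimating the quadratic variation spectrum of noisy asset prices using generalized flat-top realized kernels, Econometric Theory 33 (2017) 1457–1501.

[25] C. Zhang, W. Xiao, Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise, arXiv:2612.36936, 2026.
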